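# The Three Phases of Doubly Mild Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly Mild Generalization (DMG) limits value overestimation in offline reinforcement learning by giving only a weight $\lambda$ to actions outside the dataset. We ask how small $\lambda$ must be when the values of those actions are extrapolated from the values being learned. For every linear generalizer there are two sharp thresholds, and they differ by exactly a factor of two. Below an explicit $\lambda_c$, training converges on every MDP. Below $2\lambda_c$, values stay bounded and a fixed point exists. Between the two, training can reproduce, slowed down, any dynamics given by a one-hidden-layer network. Its convergence is then undecidable at every rational target-update rate, and finding a critic with a small constant Bellman residual is PPAD-hard. From $2\lambda_c$ on, boundedness is also undecidable, and deciding whether a fixed point exists is NP-hard. We also determine both thresholds for the expectile target used in practice. That target is stable at all horizons exactly when it never exceeds the in-sample maximum.

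## 1 Introduction

An offline reinforcement learning (RL) agent must either ignore the actions missing from its dataset or estimate their values by generalization. In-sample methods take the first course [2]. DMG, proposed by Mao et al. [1], blends the two. Its Bellman target puts weight $\lambda$ on a maximum over a neighborhood of the logged actions and weight $1-\lambda$ on the in-sample maximum.

Mao et al. analyze two scenarios. In one, generalization is exact. In the other, it is arbitrary, but all learned critics share a Lipschitz constant fixed in advance. Both scenarios keep the values bounded for every $\lambda$. Yet their ablation shows values diverging as $\lambda$ grows. The analysis leaves out a feedback loop that they describe informally: the slope along which a critic extrapolates is itself learned from the targets. This raises a question. *When that loop is closed, how mild must propagation be, and is keeping the values bounded enough for training to settle?*

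This work answers the question for every linear generalizer. Convergence and boundedness have different thresholds, $\lambda_c$ and $2\lambda_c$. The first follows from a classical contraction argument. Our main result is that nothing can replace that argument once it fails. For every $\lambda>\lambda_c$, no algorithm can decide whether DMG converges, and finding an approximate fixed point by any method is PPAD-hard. Both statements hold on instances whose values stay bounded.

The generalizer, the discount factor and the target-update rate are fixed in advance throughout. Only the MDP is constructed. We then extend the thresholds to expectile targets and to nonlinear generalizers.

## 2 Preliminaries

**Offline RL.** We consider a finite state set, a discount factor $\gamma\in(0,1)$, and $m\ge2$ logged actions $a_1,\dots,a_m$ at each state. Their rewards $R(s,a_i)\in[0,1]$ and transitions $P(\cdot|s,a_i)$ are known exactly.

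We fix $\delta\in(0,1]$ and require any two logged actions at the same state to have transitions within total variation distance $\delta$. This plays the role of the Lipschitz dynamics in [1], and $\delta=1$ is no restriction. "Every MDP" refers to this class.

**Notation.** We write $t^\pm=\max(\pm t,0)$ and $\mathrm{sp}(q)=\max q-\min q$. The function $\sigma(t)=t^+-(t-1)^+$ clips to $[0,1]$. The indicator vector of $I\subseteq\{1,\dots,m\}$ is $\mathbf 1_I$. A *schedule* is a sequence of rates $\xi_k\in(0,1]$ with $\sum_k\xi_k=\infty$.

## 3 Doubly Mild Generalization in Closed Loop

Section 3.1 defines the iteration, and Section 3.2 gives the two thresholds. Sections 3.3 and 3.4 study the dynamics and the fixed points above the first threshold. Section 3.5 treats the practical target. All proofs are in Appendix A.

### 3.1 Learned Generalization

Let $\tilde{\mathcal A}$ be the mild generalization area, a compact set containing the logged actions.

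**Definition 1 (Linear generalizer).** A linear generalizer is a continuous map $w:\tilde{\mathcal A}\to\mathbb R^m$ such that $w(a_i)$ is the $i$-th unit vector and $\sum_iw_i(a)=1$. It predicts $Q(s,a)=\sum_iw_i(a)Q(s,a_i)$. Its *extrapolation weight* is
$$N=\max_{a\in\tilde{\mathcal A}}\sum_i w_i(a)^-.$$

Examples include polynomial and spline interpolation, and kernel interpolation with an intercept. We assume $N>0$. This is forced if $w$ reproduces affine functions and $\tilde{\mathcal A}$ reaches outside the convex hull of the logged actions.

**Definition 2 (Closed-loop DMG).** For a vector $q$ of logged action values, the DMG target is
$$F(q)=\lambda\max_{a\in\tilde{\mathcal A}}w(a)\cdot q+(1-\lambda)\max_iq_i .$$
Training starts at $Q^0=R$, which is one backup from zero, and uses Polyak averaging:
$$Q^{k+1}=(1-\xi_k)Q^k+\xi_k\big(R+\gamma PF(Q^k)\big).$$

By induction $Q^k=R+\gamma PV^k$, where
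$$V^0=0,\qquad V^{k+1}=(1-\xi_k)V^k+\xi_kTV^k,\qquad TV=F(R+\gamma PV).$$
The sequence $V^k$ is a running average of $F(Q^k)$. Thus $Q^k$ converges, or is bounded, exactly when $V^k$ does or is. We write $V^k_{\rm In}$ for the in-sample iterates, obtained with $\lambda=0$.

### 3.2 Two Thresholds

Put $u=\lambda N$ and
$$\lambda_c=\frac{1-\gamma}{2\gamma\delta N}.$$

**Theorem 1 (Contraction).** *On every MDP, $T$ is $\gamma(1+2\delta u)$-Lipschitz in the sup norm. Hence for $\lambda<\lambda_c$, DMG converges to a unique fixed point under every schedule.*

**Theorem 2 (Bounded overestimation).** *Let $\lambda<2\lambda_c$ and $M=\frac{1+u}{1-\gamma(1+\delta u)}$. On every MDP, $T$ maps the box $\{0\le V\le M\}$ into itself and has a fixed point, and*
$$0\le V^k-V^k_{\rm In}\le M-\frac1{1-\gamma}.$$
*A two-state MDP attains the upper bound in the limit. For $\lambda\ge2\lambda_c$, DMG diverges on that MDP.*

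Theorem 2 is a counterpart of [1, Theorem 4] that needs no assumed Lipschitz constant. The factor of two has a simple source. Extrapolation can push the *difference* of two critics in either direction, but it can push a target only upward from the in-sample maximum.

The boundary case $\lambda=\lambda_c$ is covered by a theorem of Ishikawa [6]. For a nonexpansive self-map of a compact convex set in a normed space, averaged iterates with a constant rate in $(0,1)$ converge to a fixed point.

### 3.3 Training Dynamics above the First Threshold

A *network field* on $\mathbb R^n$ with $h$ hidden units is a map $f(z)=Az+c+C\sigma(Wz+b)$. With $A_i$ and $W_j$ denoting rows, its *size* is
$$\max_i\Big(\|A_i\|_1+\sum_j|C_{ij}|\,\|W_j\|_1\Big).$$
Any network field can be made small by slowing it down, that is, by multiplying it by a small constant.

**Theorem 3 (Universality).** *Let $\lambda>\lambda_c$. There is $\eta_0\in(0,1]$ with the following property. For every network field $f$ of size at most $\eta_0$, every $z^0$ and every $B>0$, there are an MDP with $2(n+h)$ states and a matrix $L$ such that, under every schedule, the readout $z^k=z^0+LV^k$ satisfies*
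$$z^{k+1}=z^k+\xi_kf(z^k)\qquad\text{whenever }\|z^k-z^0\|_\infty\le B.$$
*If this bound holds for all $k$, then $V^k$ is bounded, and it converges if and only if $z^k$ does. The transitions depend only on $A$, $C$ and $W$.*

For example, Chua's chaotic circuit [7] has $n=3$ and $h=1$. So DMG integrates it by Euler's method on an eight-state MDP.

**Corollary 1 (Oscillation and chaos).** *Let $\lambda>\lambda_c$.*

*(a) On some eight-state MDP, DMG stays bounded and fails to converge under every schedule.*

*(b) For every constant rate, there are a transition kernel, a state $s$, logged actions $a,a'$ and an integer $K$ with the following property. Every infinite sequence of signs equals the sequence of signs of $Q^{tK}(s,a)-Q^{tK}(s,a')$, $t\ge0$, for some rewards.*

In the computational statements, $\gamma$, $\delta$ and $F$ are fixed. We assume that $\gamma$, $\delta$ and the numbers $F(\pm\mathbf 1_I)$ are rational.

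**Theorem 4 (Undecidability).** *Fix any constant rational rate $\xi\in(0,1]$.*

*(a) If $\lambda>\lambda_c$, there is a transition kernel for which it is undecidable, given rational rewards, whether DMG converges. This holds even under the promise that the iterates are bounded.*

*(b) If $\lambda\ge2\lambda_c$, there is a transition kernel for which it is undecidable, given rational rewards, whether DMG stays bounded.*

In particular, slow target updates do not restore predictability.

### 3.4 Fixed Points above the First Threshold

One might abandon the iteration and solve the DMG equation by other means. This is also hard.

**Theorem 5 (Hardness).** *(a) If $\lambda>\lambda_c$, there is a constant $\zeta>0$ such that finding $V$ with $\|TV-V\|_\infty\le\zeta$ is PPAD-hard, even on MDPs that have an exact fixed point.*

*(b) If $\lambda\ge2\lambda_c$, deciding whether $T$ has a fixed point is NP-hard.*

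The difficulty does not come from poor generalization at the solution. Let $V$ be any fixed point, and extend $Q=R+\gamma PV$ by $w$. Give each unlogged action $a$ the transitions of $a_1$ and the real-valued reward $Q(s,a)-\gamma PV(s,a_1)$. Then $Q$ is exactly the oracle fixed point of [1] for this completed MDP.

### 3.5 The Practical Target

The implementation in [1] replaces the in-sample maximum by the $\tau$-expectile under the behavior probabilities $\hat\beta_i>0$. For a proper nonempty set $I$, define
$$n_I=\max_{a\in\tilde{\mathcal A}}w(a)\cdot\mathbf 1_I-1,\qquad d_I=\frac{(1-\tau)(1-\hat\beta(I))}{\tau\hat\beta(I)+(1-\tau)(1-\hat\beta(I))}.$$
Let $\lambda^\tau(t)=\min_I\frac{d_I+t}{d_I+n_I}$ and $t_c=\frac{1-\gamma}{2\gamma\delta}$.

**Theorem 6 (Expectile target).** *Let $\tau\in[1/2,1)$. All results above, except the inequality $V^k\ge V^k_{\rm In}$, hold for the expectile target with*
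$$u=\max_I\big(\lambda n_I-(1-\lambda)d_I\big)^+$$
*and with $\lambda_c$ and $2\lambda_c$ replaced by $\lambda^\tau(t_c)$ and $\lambda^\tau(2t_c)$. Here $V^k_{\rm In}$ still uses the exact in-sample maximum. Moreover, the following are equivalent:*

1. *DMG converges on every MDP for every $\gamma<1$;*
2. *$\lambda\le\lambda^\tau(0)$;*
3. *$F(q)\le\max_iq_i$ for all $q$.*

Since $\lambda^\tau(0)>0$, the expectile provides a range of $\lambda$ that is safe at all horizons, which the exact maximum does not. Within that range, extrapolation in the target can at most make up for the expectile's shortfall from the in-sample maximum.

Linearity of the generalizer is not needed for the hardness transition.

**Theorem 7 (Nonlinear generalizers).** *Let $F:\mathbb R^m\to\mathbb R$ satisfy $F(q)\ge\max q$, and $F(cq+t\mathbf 1)=cF(q)+t$ for $c\ge0$ and $t\in\mathbb R$. Let its sup-norm Lipschitz constant be $1+2\ell<\infty$, and put $u=\max_{[0,1]^m}F-1$. Then $u\le\ell$, and:*

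*(a) $T$ is a contraction on every MDP if $\gamma(1+2\delta\ell)<1$.*

*(b) The conclusion of Theorem 5(a) holds if $\gamma(1+2\delta\ell)>1$. Only $\gamma$ and $\delta$ need be rational.*

*(c) The iterates are bounded on every MDP if and only if $\gamma(1+\delta u)<1$.*

## 4 Discussions and Related Work

**Summary of the phases.** Table 1 collects the results for linear generalizers.

*Table 1: The three phases.*

| | $\lambda<\lambda_c$ | $\lambda_c<\lambda<2\lambda_c$ | $\lambda\ge2\lambda_c$ |
|---|---|---|---|
| Values bounded | always | always | undecidable |
| Values converge | always | undecidable | undecidable |
| Fixed point exists | always, unique | always | NP-hard to decide |
| Finding one | by iteration | PPAD-hard | PPAD-hard |

**Stability of approximate backups.** The closest work is [1]. A recent successor by Yang et al. [8] proves contraction for fixed perturbation kernels and bounds errors through the discrepancy between the two branches of its target. Neither fixed-point analysis makes unlogged values a function of logged ones.

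Theorem 1 is an instance of the contraction arguments of Gordon [3], Tsitsiklis and Van Roy [4], and Littman and Szepesvári [5], and we claim no novelty for it. It is known that expansive backups can diverge [3, 4], lack fixed points [9], or have several [10]. Our results locate these failures exactly for each given generalizer and determine their computational consequences.

For policy *evaluation*, Perdomo et al. [11] characterize the success of linear fitted Q-iteration by a spectral radius. Yue et al. [12] use a spectral statistic to predict divergence of deep offline Q-learning. Theorem 4 shows that, for control, no computable criterion can be exact.

**Connection to computation in dynamical systems.** Clipped recurrent networks are Turing complete [13], and their stability is undecidable [14]. Related results hold for learning in games [15]. Ordinary value iteration can simulate straight-line programs [16], and stationary equilibria of stochastic games are PPAD-hard to compute [17].

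We borrow history-keeping and uncomputation from Bennett [18], and clocked phases from Branicky [19]. Encoding a signed number as a difference of two values is also standard. The obstacle here is that the backup is prescribed, its gain may exceed one only slightly, and Polyak averaging blurs every step. We know of no earlier undecidability or hardness result with a sharp threshold for this problem.

## 5 A Worked Example

Take two equally likely logged actions, and extend the line through their values by $N$ times their spacing on each side. Use $\delta=1$ and the settings $\gamma=0.99$, $\lambda=0.25$ of [1]. Table 2 evaluates our formulas.

*Table 2: Thresholds on the extrapolation distance $N$.*

| In-sample term | Convergence threshold | Boundedness threshold |
|---|---|---|
| Exact maximum | $0.020$ | $0.040$ |
| Expectile, $\tau=0.9$ | $0.320$ | $0.340$ |
| Expectile, $\tau=0.7$ | $0.920$ | $0.940$ |

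With the exact maximum, extrapolating by 3% of the spacing already places DMG in the middle phase. The expectile with $\tau=0.7$ permits about 45 times as much extrapolation as the exact maximum does.

## 6 Conclusion and Limitations

When generalization is learned, DMG has separate thresholds for convergence and boundedness. Tuning $\lambda$ only to keep the values bounded can leave it in a phase where convergence is undecidable and fixed points are hard to find.

The thresholds are worst-case over MDPs, and our constructions use stochastic transitions. We do not claim that benchmark runs lie in the middle phase. The model fits logged targets exactly and generalizes across actions within each state. Theorem 4 and Corollary 1(b) rely on exact arithmetic, whereas Theorem 5(a) tolerates a constant error.

## A Proofs

Call $F$ a *backup* if it is Lipschitz, $F(q)\ge\min q$, and $F(cq+t\mathbf 1)=cF(q)+t$ for $c\ge0$. Define $u$ and $\ell$ as in Theorem 7. We work with general backups so that the proofs also cover Section 3.5.

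### A.1 Proofs of the Two Thresholds

**Lemma 1.** *Every backup satisfies $u\le\ell$ and*
$$F(q)\le\max q+u\,\mathrm{sp}(q),\qquad F(q)-F(q')\le\max(q-q')+\ell\,\mathrm{sp}(q-q').$$
*If $F$ is convex, then $\ell=u=\max_IF(\mathbf 1_I)-1$. For Definition 2, this equals $\lambda N$.*

*Proof.* For the first inequality, shift and rescale $q$ into $[0,1]^m$. For the second, subtract the midpoint of the range of $q-q'$ from $q$ and apply the Lipschitz bound.

Let $q^*\in[0,1]^m$ satisfy $F(q^*)=1+u$. Then $F(2q^*-\mathbf 1)-F(0)=1+2u$, so $u\le\ell$.

A convex backup is subadditive, which gives $F(q)-F(q')\le F(q-q')\le(1+2u)\|q-q'\|_\infty$. It also attains its maximum over the cube at a vertex. Finally, the target of Definition 2 is convex, and $\max_Iw(a)\cdot\mathbf 1_I=1+\sum_iw_i(a)^-$. ∎

*Proof of Theorem 1.* At any state, the vector $d=\gamma P(V-V')$ has $\max d\le\gamma\|V-V'\|_\infty$ and $\mathrm{sp}(d)\le2\gamma\delta\|V-V'\|_\infty$. Lemma 1 and symmetry give the Lipschitz constant $g=\gamma(1+2\delta\ell)$. If $g<1$, step $k$ multiplies the distance to the fixed point by at most $1-\xi_k(1-g)$. ∎

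*Proof of Theorem 2.* The condition $\lambda<2\lambda_c$ says $\gamma(1+\delta u)<1$. If $0\le V\le M$, the action values at a state lie in $[0,1+\gamma M]$ and have span at most $1+\gamma\delta M$. Hence
$$0\le TV\le1+\gamma M+u(1+\gamma\delta M)=M,$$
and Brouwer's theorem gives a fixed point.

On the same box, the in-sample operator $T_{\rm In}$ satisfies
$$T_{\rm In}V\le TV\le T_{\rm In}V+(1-\gamma)M-1.$$
The left inequality is our only use of $F\ge\max$ in Theorems 1–5. Since $T_{\rm In}$ is monotone and discounts constants by $\gamma$, induction gives the overestimation bound.

For sharpness, take a zero-reward absorbing state and one further state. At the latter, action $i$ earns $q_i^*$, is absorbed with probability $\delta(1-q_i^*)$, and otherwise stays. For a value $U\ge0$ at that state, the action values are $\gamma(1-\delta)U\mathbf 1+(1+\gamma\delta U)q^*$. Its backup is therefore
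$$1+u+\gamma(1+\delta u)U.$$
So $U^k\to M$ if $\gamma(1+\delta u)<1$, and $U^k\to\infty$ otherwise. With $q^*=\mathbf 1_I$, the in-sample value tends to $1/(1-\gamma)$. ∎

### A.2 Proof of Universality

In Sections A.2–A.4, $F$ is a convex backup and $g=\gamma(1+2\delta u)>1$. Choose $I$ with $F(\mathbf 1_I)=1+u$. It is proper and nonempty because $u>0$.

At every state we build, the actions in $I$ are identical and are called *first*. The remaining actions are identical and are called *second*. If their values are $q_1$ and $q_2$, then
$$F(q)=q_2+\varphi(q_1-q_2),\qquad\varphi(t)=F(t\mathbf 1_I)=Jt^+-vt,\tag{1}$$
where $v=F(-\mathbf 1_I)$ and $J=1+u+v$. We have $-1\le v=F(\mathbf 1_{I^c})-1\le u$, so $J>0$. Put $g_0=\gamma\delta J/2$.

We allow rewards in any interval $[-\bar R,\bar R]$ and afterwards replace $R$ by $(R+\bar R)/(2\bar R)$. This changes $V^k$ into $(V^k+c_k\mathbf 1)/(2\bar R)$ for a convergent scalar sequence $c_k$. Under the corresponding affine change of $V$, residuals are divided by $2\bar R$.

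States come in pairs $j^\pm$. A pair has a *signal* and a *level*,
$$x_j=\frac{V(j^+)-V(j^-)}2,\qquad\bar x_j=\frac{V(j^+)+V(j^-)}2.$$
Primes denote the same quantities for $TV$.

**Lemma 2.** *Let $\omega\neq0$ be a weight vector on pairs and let $\nu=|\omega|/\|\omega\|_1$. A pair $j$ can be made into either of the following.*

*(a) An amplifier. If $\|\omega\|_1\le g$, then for any given $c$ and range $B$,*
$$x_j'=\omega\cdot x+c,\qquad\bar x_j'=\gamma\,\nu\cdot\bar x\qquad\text{whenever }|\omega\cdot x|\le B.$$

*(b) A limiter. If $0<\theta\|\omega\|_1\le g_0$, then for any given $b$ and all $V$, with $s=\omega\cdot x+b$,*
$$x_j'=\theta\sigma(s),\qquad\bar x_j'=\gamma\,\nu\cdot\bar x+\tfrac\theta J\big(\varphi(s)+\varphi(s-1)\big).$$

*The transitions depend only on $\omega$ and $\theta$.*

*Proof.* For $|t|\,\|\omega\|_1\le1$, define the distribution $p_t(i^\pm)=(\nu_i\pm t\omega_i)/2$. The mean of $V$ under $p_t$ is $\nu\cdot\bar x+t\,\omega\cdot x$. The distance between $p_t$ and $p_{t'}$ is $|t-t'|\,\|\omega\|_1/2$, which is at most $\delta$ in both constructions below.

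(a) At $j^\pm$, first actions use $p_{\pm1/g}$ and earn $\pm c-2uB$. Second actions use $p_{\pm(1-2\delta)/g}$ and earn $\pm c-2(1+u)B$. Then
$$q_1-q_2=2B\pm2\gamma\delta\,\omega\cdot x/g\ge0.$$
By (1), the backup is $q_1+u(q_1-q_2)=\gamma\nu\cdot\bar x\pm(c+\omega\cdot x)$.

(b) Let $\rho=2\theta/J$. At $j^\pm$, second actions use $p_0$ and earn $\pm v\rho/2$. First actions use $p_{\rho/\gamma}$. They earn $\rho b$ more than second actions at $j^+$, and $\rho(b-1)$ more at $j^-$. The two backups are
$$\gamma\nu\cdot\bar x+v\rho/2+\rho\varphi(s)\qquad\text{and}\qquad\gamma\nu\cdot\bar x-v\rho/2+\rho\varphi(s-1).$$
Now use $\varphi(s)-\varphi(s-1)=J\sigma(s)-v$. ∎

*Proof of Theorem 3.* Choose $\eta_0\in(0,1]$ with $(1+\eta_0)(1+g\eta_0/g_0)\le g$. Absorb hidden units with $W_j=0$ into $c$, padding with isolated states if needed. Let $\theta_j=g_0/(g\|W_j\|_1)$.

Use $n$ amplifiers with signals $x_i$ and one limiter with signal $y_j$ per hidden unit. Define the readout by
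$$z_i=z^0_i+x_i+\sum_jC_{ij}\theta_j^{-1}y_j .$$
Each coordinate has weights of $\ell_1$ norm at most $1+g\eta_0/g_0\le g$.

Let limiter $j$ output $\theta_j\sigma(W_jz+b_j)$. Let amplifier $i$, with range $2B$, output $(z-z^0+Az+c)_i$. Our choices of $\theta_j$ and $\eta_0$ meet the conditions of Lemma 2. (If a weight vector vanishes, any $\nu$ serves.)

Whenever $\|z-z^0\|_\infty\le B$, the readout of $TV$ is then $z+f(z)$. The readout is affine, so it commutes with Polyak averaging. This proves the recursion.

Suppose the bound holds for all $k$. The signals are running averages of continuous functions of $z^k$. The levels obey
$$\bar x^{k+1}=(1-\xi_k)\bar x^k+\xi_k\big(\gamma\Pi\bar x^k+G(z^k)\big)$$
for a stochastic matrix $\Pi$ and a continuous $G$. So signals and levels are bounded, and they converge if $z^k$ does. The converse is immediate. ∎

### A.3 Proofs of Chaos and Undecidability

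**Lemma 3.** *Let $W_0=\begin{pmatrix}2&-3\\3&2\end{pmatrix}$ and $f_0(Y)=\mathrm{clip}(W_0Y)-Y$, with coordinates clipped to $[-1,1]$. If $0\ne Y^0\in[-1,1]^2$, $h_k\in(0,1)$ and $\sum h_k=\infty$, then $Y^{k+1}=Y^k+h_kf_0(Y^k)$ stays in the square and does not converge.*

*Proof.* The square is invariant by convexity. If $Y^{k+1}=0$, then $Y^k_i(W_0Y^k)_i\le0$ for both $i$. Since $Y\cdot W_0Y=2\|Y\|_2^2$, this forces $Y^k=0$. So the orbit never hits $0$.

Any limit is a zero of $f_0$. Suppose a zero lies on the boundary. By quarter-turn symmetry, take $Y_1=1$. Then $Y_2=\mathrm{clip}(3+2Y_2)=1$, and hence $Y_1=\mathrm{clip}(-1)=-1$, a contradiction. An interior zero solves $W_0Y=Y$ and is $0$.

Near $0$, each step multiplies $\|Y\|_2^2$ by $(1+h_k)^2+9h_k^2>1$. So $0$ is not a limit. ∎

*Proof of Corollary 1(a).* The map $f_0$ is a network field with $n=h=2$ and size $6$. Apply Theorem 3 to $\eta_0f_0/6$ with $z^0=(1,0)$ and $B=2$. ∎

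The next lemma runs a discrete computation exactly in arbitrarily small steps. It uses fields with activation $t^+$, whose size is defined as before. On bounded sets $t^+=\Lambda\sigma(t/\Lambda)$ for large $\Lambda$. This substitution preserves size, so Theorem 3 applies to their bounded orbits.

**Lemma 4.** *Let $\Phi$ and $\Phi^-$ be feed-forward ReLU networks with rational weights. Let $\mathcal K$ be a bounded set with $\Phi(\mathcal K)\subseteq\mathcal K$ and $\Phi^-\circ\Phi=\mathrm{id}$ on $\mathcal K$. For every $\eta>0$ there are a rational field $f$ of size at most $\eta$, an integer $K$ and a rational vector $z_*$ such that:*

1. *for $X\in\mathcal K$, the orbit of $(X,z_*)$ under $\mathrm{id}+f$ is bounded uniformly in $X$, and equals $(\Phi^t(X),z_*)$ at time $tK$;*
2. *a rational affine function, the tick, is $0$ on these orbits at multiples of $K$ and at most $-1$ at all other times.*

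*Proof. Step 1: shears.* A *shear* adds $\pm\psi^+$ to one register, where $\psi$ is affine in the other registers. Two shears add an affine function. Besides $X$, use a buffer $X'$ and one scratch register per neuron, all initially zero.

Load the neurons of $\Phi$ in order, add $\Phi(X)$ to $X'$, and unload the neurons in reverse order. In the same way subtract $\Phi^-(X')$ from $X$, which leaves $X=0$. Add $X'$ to $X$, and then subtract $X$ from $X'$.

This fixed list of shears $\pm\psi_1^+,\dots,\pm\psi_E^+$ sends $(X,0,0)$ to $(\Phi(X),0,0)$. All intermediate values are uniformly bounded.

*Step 2: a clock.* Take rational points $O_0,\dots,O_{K-1}$ close to $(\cos\frac{2\pi t}K,\sin\frac{2\pi t}K)$, and a rational matrix $\Omega$ close to the rotation by $2\pi/K$. The points are in convex position. So for each $t$, a single ReLU unit $e_t$ equals $1$ at $O_t$ and $0$ at the other points. The map
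$$O\mapsto\Omega O+\sum_t(O_{t+1}-\Omega O_t)\,e_t(O)$$
cycles through the points exactly, with indices taken modulo $K$. As the approximations improve, the weights of $e_t$ stay bounded and their coefficients tend to zero. Hence this map can be taken to differ from the identity by a field of size $O(1/K)$.

Independently of $K$, fix rational ReLU units $\chi_1,\dots,\chi_{E+1}$ that are positive on successive arcs of the circle. The arcs have disjoint closures that avoid $(1,0)$. The sums $S_j=\sum_t\chi_j(O_t)$ are of order $K$. For $j\le E$, add a coordinate $\mu_j$, initially $0$, with increment
$$\chi_j(O)/S_j-\chi_{j+1}(O)/S_{j+1}.$$
It is $K$-periodic and lies in $[0,1]$. In each period it equals $1$ on one interval of $K_j$ steps, where $K_j$ is of order $K$. These intervals are disjoint and occur in order.

*Step 3: gating.* Multiply all clock coordinates $O,\mu_j$ by a large rational $\Lambda$. This changes only the biases in their updates. To the target register of shear $j$, add the increment
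$$\pm\frac1{K_j}\big(\psi_j+\Lambda\mu_j-\Lambda\big)^+,$$
where $\Lambda\mu_j$ is now a coordinate.

The quantities $1-\mu_j$ take finitely many values, and the $\psi_j$ are bounded along the intended trajectory. So for large $\Lambda$, induction on time shows that this increment vanishes unless $\mu_j=1$. While $\mu_j=1$, the inputs of $\psi_j$ do not move, and the $K_j$ increments perform shear $j$ exactly.

The whole field has size $O(1/K)$, with a constant independent of $\Lambda$. Take $K$ large. The tick is a suitable multiple of an affine function that supports the clock polygon only at $O_0$. ∎

*Proof of Corollary 1(b).* Let $\mathcal K$ be the square of the middle-thirds Cantor set. Put $\mathsf b=\sigma(3S-1)$ and
$$\Phi(S,H)=\big(3S-2\mathsf b,\ (H+2\mathsf b)/3\big).$$
This moves the leading ternary digit of $S$ onto $H$. Exchanging the roles of $S$ and $H$ gives $\Phi^-$. The successive signs of $S-1/2$ spell out the digits of the initial $S$, which are arbitrary.

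Apply Lemma 4 with $\eta=\xi\eta_0$, and then apply Theorem 3 to $f/\xi$. Add a state whose first and second actions use $p_t$ and $p_0$, for the readout weights of $S$ and a small $t>0$. Choose its rewards so that $q_1-q_2=\gamma t(S-1/2)$. ∎

*Proof of Theorem 4(a).* There is a fixed two-counter machine for which halting, given the initial counters, is undecidable [20]. Let its halting label be followed by an idle label that loops forever. The halting label is then visited at most once.

*Encoding.* Encode the current label by a unit vector $e$, and a counter value $n_j$ by $c_j=2^{-n_j}$. Then $o_j=\sigma(2c_j-1)$ indicates $n_j=0$.

Number the branches of the instructions $\iota=0,\dots,D-1$. The indicator $\alpha_\iota$ that branch $\iota$ is taken has one of the forms $e_l$, $(e_l+o_j-1)^+$ or $(e_l-o_j)^+$. Branch $\iota$ multiplies $c_j$ by some $\rho_{\iota j}\in\{\frac12,1,2\}$. The next label is linear in $\alpha$. With a history register $H\in[0,1]$, set
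$$c_j'=\sum_\iota(\rho_{\iota j}c_j-2+2\alpha_\iota)^+,\qquad H'=\frac{H+2\sum_\iota\iota\,\alpha_\iota}{2D}.$$
This defines $\Phi$ on valid encodings. The branch taken is recovered as
$$\alpha_\iota=\sigma(2DH'-2\iota+1)-\sigma(2DH'-2\iota-1).$$
From it, a ReLU network $\Phi^-$ recovers $H$, the old label and, using the factors $1/\rho_{\iota j}$, the old counters.

Apply Lemma 4 with a rational $\eta\le\xi\eta_0/7$. Define the *alarm* as $(e_{\rm halt}+\Lambda'\cdot\mathrm{tick})^+$ with $\Lambda'$ large. If the machine halts, the alarm equals $1$ at exactly one time. It is $0$ in all other cases.

*Fading.* Append a large constant coordinate and turn every bias, including that of the alarm, into a weight on it. The field then has size at most $2\eta$, and $\mathrm{id}+f$ is positively homogeneous.

Replace this map by $(1-\eta)(\mathrm{id}+f)$, which differs from the identity by a field of size at most $3\eta$. The orbit and the alarm are multiplied by $(1-\eta)^k$ at time $k$. So the computation continues while its state tends to zero.

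*Output.* Append two coordinates $Y$, initially zero, with increment $\eta f_0(Y)+(\eta'\cdot\mathrm{alarm},0)$. Choose a rational $\eta'\in(0,1]$ so small that the total size is at most $7\eta$.

If the machine never halts, then $Y$ stays at $0$ and the whole orbit converges. If it halts, then $Y$ is displaced once, and by Lemma 3 it never converges.

Apply Theorem 3 to this field divided by $\xi$. All orbits are bounded uniformly in the input. The input enters only through $z^0$, and therefore only through the rewards, which are rational and computable from it. ∎

For part (b) we need a state that turns a sign into divergence.

**Lemma 5.** *Suppose $\gamma(1+\delta u)\ge1$. Given a state with value $y$, one can add a state with value $U$, without affecting the existing states, whose backup $\Theta_y(U)$ satisfies:*

*(a) if $y\le-1$, then $\Theta_y(U)\ge U+1-\gamma$ for all $U$;*

*(b) for every $\bar y$, all sufficiently large intervals $[-\rho,\rho]$ are invariant under every $\Theta_y$ with $0\le y\le\bar y$.*

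*Proof.* Let $\delta'=(1-\gamma)/(\gamma u)\le\delta$. Rewards are zero, and first actions stay. Second actions move to the given state with probability $\delta'$ and otherwise stay. By (1),
$$\Theta_y(U)=\max\{U-(1-\gamma)y,\ \kappa U+(\gamma-\kappa)y\},\qquad\kappa=\gamma-(1+v)\gamma\delta'.$$
Since $-1\le v\le u$, we have $-(1-\gamma)\le\kappa\le\gamma$, so $|\kappa|<1$. Both claims follow. ∎

We attach this state to a *flag* $z_\star\in[0,1]$ as follows. Suppose the flag is a linear function of the signals with weight norm at most $g$, and all levels are bounded in absolute value by $\bar M$.

Add an amplifier with output $1/2-z_\star$, followed by $r$ amplifiers that each multiply by $g$. Choose $r$ with $g^r/2\ge\bar M+2$, and give all of them range $g^r$. Their levels are also bounded by $\bar M$. Apply Lemma 5 to the plus state of the last pair.

If $z_\star\to0$, then eventually $y\ge1$. If $z_\star\to1$, then eventually $y\le-1$. The same inequalities hold at a fixed point with $z_\star=0$ or $z_\star=1$, respectively.

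*Proof of Theorem 4(b).* In the proof of (a), replace $Y$ by a flag that starts at $0$ and has increment $\eta(\sigma(2z_\star)-z_\star)+\eta'\cdot\mathrm{alarm}$. It stays at $0$ if the machine never halts, and it increases to $1$ otherwise.

The levels are bounded uniformly in the input, so one attachment serves all inputs. By Lemma 5, the iterates are bounded if and only if the machine never halts. ∎

### A.4 Proofs of Hardness

**Lemma 6.** *Let $\Psi(z)=\sigma(Wz+b)$ on $\mathbb R^n$, and choose $r\ge1$ with $g^{-r}\max_i\|W_i\|_1\le g_0$. There is an MDP with $2n(r+1)$ states, and a vector $z$ of its signals, such that:*

1. *every fixed point of $\Psi$ is the vector $z$ of a fixed point of $T$;*
2. *if $\|TV-V\|_\infty\le\zeta$ and $(r+1)g^r\zeta\le1$, then $\|z-\Psi(z)\|_\infty\le(r+1)g^r\zeta$.*

*Proof.* For each $i$, use pairs $(i,0),\dots,(i,r)$ and put $z_i=x_{i,r}$. Pair $(i,0)$ is a limiter with output $g^{-r}\Psi_i(z)$. For $j\ge1$, pair $(i,j)$ is an amplifier of range $2$ with output $gx_{i,j-1}$.

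For the first claim, set $x_{i,j}=g^{j-r}z_i$ and solve the level equations, which form a $\gamma$-contraction.

For the second, recall that the limiter formula holds for all $V$. Induction on $j$ gives
$$|x_{i,j}-g^{j-r}\Psi_i(z)|\le(1+g+\dots+g^j)\zeta.$$
At each step this bound keeps the next amplifier within its range. ∎

*Proof of Theorem 5(a).* We use the PPAD-complete problem Pure-Circuit [21]. Each node is the output of exactly one gate and must be assigned a value in $\{0,1,\bot\}$. There are two kinds of gate.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Define $\Psi$ by $\sigma(2-3z_a-3z_b)$ at the output of a NOR gate with inputs $a,b$. At the two outputs of a PURIFY gate with input $a$, use $\sigma(4z_a-1)$ and $\sigma(4z_a-2)$.

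Suppose $\|z-\Psi(z)\|_\infty\le0.1$, so that all coordinates lie in $[-0.1,1.1]$. Read values at most $0.1$ as $0$, values at least $0.9$ as $1$, and the rest as $\bot$. The argument of a NOR gate is at least $1.4$ in its first case and at most $-0.4$ in its second. A PURIFY gate copies inputs $0$ and $1$. Its first output reads $1$ if $z_a\ge1/2$, and its second reads $0$ otherwise. So all gates are satisfied.

The row norms and biases are bounded by absolute constants. Hence $r$, the rewards and the required residual in Lemma 6 do not depend on the size of the circuit. An exact fixed point exists by Brouwer's theorem for $\Psi$ and Lemma 6. ∎

*Proof of Theorem 5(b).* Given a CNF formula, let $\Psi$ have the following coordinates:

- $\sigma(z_i)$ for each variable $z_i$;
- $\sigma(2z_i-1)$ and $\sigma(1-2z_i)$ for its positive and negative literals;
- $\sigma(1-\text{sum of its literal coordinates})$ for each clause;
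- a flag, $\sigma(\text{sum of the clause coordinates})$.

A satisfying assignment gives a fixed point with flag $0$. Suppose instead that the formula is unsatisfiable, and round the variables of any fixed point at $1/2$. Some clause is violated, all its literal coordinates vanish, and so the flag is $1$.

Apply Lemma 6. At every fixed point the levels obey a common bound $\bar M$ that is computable in polynomial time. Attach the state of Lemma 5 to the flag.

If the flag is $0$, then $\Theta_y$ maps an interval into itself and has a fixed point. If the flag is $1$, it has none. So $T$ has a fixed point exactly when the formula is satisfiable. All amplifier chains have logarithmic length, so the reduction is polynomial. ∎

### A.5 Proofs for the Practical Target

*Proof of Theorem 6.* The expectile $\mathcal E$ of $q$ solves
$$\tau\sum_i\hat\beta_i(q_i-\mathcal E)^+=(1-\tau)\sum_i\hat\beta_i(q_i-\mathcal E)^-.$$
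Hence $\sum_i\hat\beta_ih_i(q_i-\mathcal E)\le0$ for all $h\in[1-\tau,\tau]^m$, with equality for some $h$. So the expectile is a maximum of weighted averages, and the blended target is a convex backup.

For proper nonempty $I$, we have $F(\mathbf 1_I)=1+\lambda n_I-(1-\lambda)d_I$. Lemma 1 gives the formula for $u$. The preceding proofs used $\lambda$ only to compare $u$ with $t_c$ and $2t_c$. For $t>0$, the differences $u-t$ and $\lambda-\lambda^\tau(t)$ have the same sign, which proves the first assertion.

Each of the three listed conditions is equivalent to $u=0$. For the first, use Theorems 1 and 2 and let $\gamma\to1$. For the second, use the formula for $u$. For the third, use Lemma 1. ∎

*Proof of Theorem 7.* Lemma 1 and the proofs in Section A.1 give $u\le\ell$, part (a) and part (c).

For (b), the Lipschitz constant of $F$ is the essential supremum of $\|\nabla F\|_1$, and every gradient has coordinate sum $1$. So $F$ is differentiable at some $q^0$ where the gradient has negative mass $\ell'$ satisfying $g:=\gamma(1+2\delta\ell')>1$. Let $I$ be the set of its positive coordinates.

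The limiter of Lemma 2 works unchanged, with $J=F(\mathbf 1_I)+F(-\mathbf 1_I)\ge1$.

The amplifiers in Lemma 6 each read a single signal $y$. Keep their transitions, and give both states the reward vector $\Delta q^0$. The output signal is
$$\gamma(1-2\delta)y+\tfrac12\big[F(\Delta q^0+2\gamma\delta y\mathbf 1_I)-F(\Delta q^0-2\gamma\delta y\mathbf 1_I)\big].$$
By homogeneity and differentiability, this tends to $gy$ uniformly on $|y|\le2$ as $\Delta\to\infty$.

Fix $r$ as in Theorem 5(a), and choose $\zeta>0$ with $2(r+1)g^r\zeta\le0.1$. Take $\Delta$ large. Then round $\Delta q^0$, the limiter scale $\rho$ (downward) and the limiter offset $v\rho/2$ to rationals, finely enough that every output is within $\zeta$ of its ideal value. For limiters this holds for all inputs, because $\sigma$ is bounded. All transitions are now rational, and none of these choices depends on the circuit.

The induction in Lemma 6 applies with $2\zeta$ in place of $\zeta$, so the reduction from Pure-Circuit is unchanged.

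Finally, the signal update is continuous and preserves the box
$$|x_{i,j}|\le g^{j-r}+(1+\dots+g^j)\zeta.$$
It therefore has a fixed point. Solving the level equations, which remain a $\gamma$-contraction, gives an exact fixed point of $T$. ∎
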